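# A SHORT CONVERGENCE PROOF FOR THE MEMORY EFFICIENT INCREMENTAL GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Yun's convergence theorem for an incremental gradient method based on a running average. Comparing all past component gradients with their values at the current iterate bounds the gradient error at every iteration, without an error recursion. Stationarity then follows from the inequality that defines the search direction. The original proof uses two boundedness conditions that its statement omits. We state them and show that neither can be dropped.

*Key words and phrases.* Incremental gradient method, running average, convex regularization, stationary point.

## 1. Introduction

This paper concerns the problem

$$
\min_{x\in\mathbb R^n} F_\lambda(x):=f(x)+\lambda P(x),\qquad f:=\sum_{i=1}^m f_i. \tag{1}
$$

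Here $\lambda>0$, the regularizer $P:\mathbb R^n\to(-\infty,\infty]$ is proper, convex and lower semicontinuous (lsc), and the $f_i$ are continuously differentiable on an open set containing $\operatorname{dom}P=\{x\mid P(x)<\infty\}$. They need not be convex. Typical instances are the lasso and sparse logistic regression, with one $f_i$ for each observation.

Incremental methods suit large $m$ because they evaluate a single component gradient per iteration. The method of Blatt, Hero and Gauchman [2], extended to (1) by Tseng and Yun [7], keeps one past gradient for each component and so stores $O(mn)$ numbers. Yun [9] lowered this to $O(n)$ with a running average of the kind used in dual averaging by Nesterov [5] and Xiao [8]. Dual averaging has since been analyzed for nonconvex stochastic problems [4] and for convex problems with cyclic sampling [3], but those results concern different iterations. The only earlier proof of Yun's convergence theorem [9, Theorem 3.1] that we know is the original one.

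The main task is to show that the running average tracks $\nabla f$. In [9], the update is expanded over one cycle to obtain a recursion for the error at the ends of cycles, and this recursion is solved. A second, shifted recursion treats the other $m-1$ positions in a cycle. The rest of that proof uses the quadratic descent lemma, a limit of scaling matrices, and two lemmas from [6], one on descent and one characterizing stationarity.

We replace both recursions by a single identity, (4) below. It bounds the error, up to a term of order $1/k$, by a multiple of the mean distance from the current iterate to its predecessors. Comparing component gradients at a common point is a standard device within one cycle (see, e.g., [1]), and we apply it to the whole history at once. For the remaining assertions we keep the outline of [9], namely descent followed by a limit in the subproblem. However, the mean value theorem and the definition of the direction suffice, so the three lemmas and the matrix limit are not needed.

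Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $A\succeq B$ means that the symmetric matrix $A-B$ is positive semidefinite. A point $x\in\operatorname{dom}P$ is *stationary* if $F_\lambda'(x;d)\ge0$ for every $d\in\mathbb R^n$. This one-sided derivative exists in $[-\infty,\infty]$ because $P$ is convex.

## 2. The method and its gradient error

This section recalls the method and assumptions of [9] and proves the one lemma we need. The update of $g^k$ and Assumption 3(b) are written as they are used in the proof in [9].

**Algorithm 1.** Start from $x^0\in\operatorname{dom}P$ and $g^{-1}=0$. At iteration $k=0,1,\dots$, put $i_k=(k\bmod m)+1$, select a symmetric positive definite $H^k$ and a stepsize $\alpha_k\in(0,1]$, and set

$$
\begin{aligned}
g^k&=\frac{k}{k+1}g^{k-1}+\frac{m}{k+1}\nabla f_{i_k}(x^k),\\
d^k&=\arg\min_{d\in\mathbb R^n}\Big\{\langle g^k,d\rangle+\tfrac12\langle d,H^kd\rangle+\lambda P(x^k+d)\Big\},\\
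x^{k+1}&=x^k+\alpha_kd^k.
\end{aligned}\tag{2}
$$

All iterates lie in $\operatorname{dom}P$, since this set is convex and contains each $x^k+d^k$.

**Assumption 1.** Each $\nabla f_i$ is Lipschitz on $\operatorname{dom}P$ with constant $L_i$. We put $L=\sum_iL_i$.

**Assumption 2.** There is $\sigma>0$ such that $H^k\succeq\sigma I$ for every $k$.

**Assumption 3.** (a) $\sum_k\alpha_k=\infty$.

(b) With $x^{-1}:=x^0$ and $\delta_j:=\max_{0\le i\le m}\|x^{jm-1+i}-x^{jm-1+m}\|$,

$$
\eta_\ell:=\frac1{\ell+1}\sum_{j=0}^{\ell}(j+1)\delta_j\to0\qquad\text{as }\ell\to\infty.
$$

**Lemma 2.1.** *Let $G=\sum_{i=1}^m\|\nabla f_i(x^0)\|$ and $R_k=\sum_{t=0}^k\|x^t-x^k\|$. Under Assumption 1, for every $k\ge0$,*

$$
\|g^k-\nabla f(x^k)\|\le\frac{m}{k+1}\,(G+2LR_k). \tag{3}
$$

*Proof.* By (2), $g^k=\frac m{k+1}\sum_{t=0}^k\nabla f_{i_t}(x^t)$. If the index $i$ occurs $N_i$ times among $i_0,\dots,i_k$, then

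$$
\frac{k+1}{m}\big(g^k-\nabla f(x^k)\big)
=\sum_{t=0}^k\big(\nabla f_{i_t}(x^t)-\nabla f_{i_t}(x^k)\big)
+\sum_{i=1}^m\Big(N_i-\frac{k+1}{m}\Big)\nabla f_i(x^k). \tag{4}
$$

The first sum has norm at most $LR_k$. Since $|N_i-\frac{k+1}m|\le1$, the second has norm at most $G+L\|x^0-x^k\|\le G+LR_k$. $\square$

## 3. Convergence analysis

The following is [9, Theorem 3.1], with the two conditions used in its proof made explicit. That proof obtains (b) by contradicting a lower bound on $F_\lambda$. For (c), it takes a cluster point of $\{H^k\}$ along a subsequence on which $d^k\to0$. We assume no more than this, and Section 4 shows that (b) and (c) are false if the conditions are left out.

**Theorem 3.1.** *Under Assumptions 1–3, the sequences produced by Algorithm 1 have the following properties.*

(a) *$\|x^{k+1}-x^k\|\to0$ and $\|g^k-\nabla f(x^k)\|\to0$.*

(b) *$\liminf_k\|d^k\|=0$ unless $F_\lambda(x^k)\to-\infty$. In particular, $\liminf_k\|d^k\|=0$ if $F_\lambda$ is bounded below.*

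(c) *If $\{x^k\}$ is bounded, then $d^k\to0$ along some subsequence. If moreover $\{H^k\}$ is bounded, or is merely bounded along one such subsequence, then some cluster point of $\{x^k\}$ is stationary for* (1).

*Proof.* (a) Let $\ell=\lfloor k/m\rfloor$. The block $\{x^{jm-1},\dots,x^{jm-1+m}\}$ has diameter at most $2\delta_j$. In particular, $\|x^k-x^{k-1}\|\le2\delta_\ell\le2\eta_\ell\to0$. Consecutive blocks share a point, so

$$
R_k\le\sum_{t=0}^k\ \sum_{j=\lfloor t/m\rfloor}^{\ell}2\delta_j\le2m\sum_{j=0}^{\ell}(j+1)\delta_j\le2m(k+1)\eta_\ell,
$$

where the middle inequality holds because $\delta_j$ occurs only for $t<m(j+1)$. Thus the right side of (3) tends to zero.

(b) Comparing $d^k$ with the candidate $x-x^k$ in (2) gives, for every $x\in\mathbb R^n$,

$$
\langle g^k,d^k\rangle+\frac\sigma2\|d^k\|^2+\lambda P(x^k+d^k)
\le\langle g^k,x-x^k\rangle+\frac{\|H^k\|}2\|x-x^k\|^2+\lambda P(x). \tag{5}
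$$

By the mean value theorem, $f(x^{k+1})-f(x^k)=\alpha_k\langle\nabla f(z^k),d^k\rangle$ for some $z^k$ on the segment $[x^k,x^{k+1}]$. By (a) and Assumption 1, $\varepsilon_k:=\|\nabla f(z^k)-g^k\|\to0$. Convexity of $P$, followed by (5) with $x=x^k$, yields

$$
\begin{aligned}
F_\lambda(x^{k+1})-F_\lambda(x^k)
&\le\alpha_k\big(\langle\nabla f(z^k),d^k\rangle+\lambda P(x^k+d^k)-\lambda P(x^k)\big)\\
&\le-\alpha_k\|d^k\|\Big(\frac\sigma2\|d^k\|-\varepsilon_k\Big).
\end{aligned}
$$

If $\|d^k\|\ge c>0$ for all large $k$, the last expression is eventually at most $-\alpha_k\sigma c^2/4$. Then $F_\lambda(x^k)\to-\infty$ by Assumption 3(a).

(c) By Assumption 1, $\nabla f$ is bounded on the convex hull of the iterates. Hence $\{f(x^k)\}$ is bounded, and so is $\{g^k\}$ by (a). The lsc function $P$ is bounded below on compact sets, so $\{F_\lambda(x^k)\}$ is bounded below. The first assertion now follows from (b).

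For the second, pass to a subsequence on which $d^k\to0$, $\|H^k\|\le M<\infty$ and $x^k\to\bar x$. By (5) with $x=x^0$, the values $P(x^k+d^k)$ are bounded above. Lower semicontinuity gives $\bar x\in\operatorname{dom}P$, and so $g^k\to\nabla f(\bar x)$ by (a). Fix $d\in\mathbb R^n$ and $\theta>0$. Taking the lower limit in (5) with $x=\bar x+\theta d$, we get

$$
0\le\theta\langle\nabla f(\bar x),d\rangle+\frac M2\theta^2\|d\|^2+\lambda P(\bar x+\theta d)-\lambda P(\bar x).
$$

Dividing by $\theta$ and letting $\theta\downarrow0$ gives $F_\lambda'(\bar x;d)\ge0$. $\square$

## 4. Examples

Two examples show that the boundedness conditions in Theorem 3.1 cannot be dropped. In both, $m=n=\lambda=1$, $f(x)=x$ and $x^0=0$. Then Assumption 1 holds, $g^k=1$ for all $k\ge0$, and $\delta_j=|x^j-x^{j-1}|$. Assumption 3(b) holds whenever $(j+1)\delta_j\to0$.

**Example 4.1.** Take $P\equiv0$, $H^k=1$ and $\alpha_k=1/((k+2)\ln(k+2))$. Then $d^k=-1$, $\sum_k\alpha_k=\infty$, and $(j+1)\delta_j=1/\ln(j+1)$ for $j\ge1$. Assumptions 1–3 hold, but $\liminf_k\|d^k\|=1$. Here $F_\lambda(x^k)\to-\infty$.

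**Example 4.2.** Let $P$ be $0$ on $[-2,2]$ and $\infty$ elsewhere, and take $H^k=2^{k+1}$ and $\alpha_k=1$. Then $x^k=-1+2^{-k}$, and $\delta_j=2^{-j}$ for $j\ge1$. Assumptions 1–3 hold, $F_\lambda$ is bounded below, and the iterates are bounded. Their only cluster point is $-1$, which is not stationary because $F_\lambda'(-1;-1)=-1$.

## 5. Conclusions and extensions

The convergence of Algorithm 1 rests on the identity (4) for the running average and the inequality (5) for the direction.

The cyclic order was used only in the bound $|N_i-\frac{k+1}m|\le1$. The proof is therefore unchanged if the components are permuted arbitrarily in each cycle. When $\{x^k\}$ is bounded, it is even enough that $N_i/(k+1)\to1/m$ for each $i$, since the second sum in (4) is then $o(k)$. By the strong law of large numbers, this holds almost surely for independent uniformly distributed indices. For such sampling, Theorem 3.1 thus holds on almost every sample path that has bounded iterates and satisfies Assumptions 2 and 3. The possibility of random indices is mentioned in [9] without proof.
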